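\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\iv}{^{-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\sr}{{}^sr}
\newcommand{\slr}{|\nabla F|_\rho}
\newcommand{\sof}{\overline{|\nabla f|}{}^{>}}
\newcommand{\sF}{\overline{|\nabla F|}}
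\newcommand{\sFp}{\overline{|\nabla F|}{}^{+}}

\title{Metric Subregularity and Exceptional Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slope criteria for metric subregularity form a hierarchy that starts at metric regularity and ends at subregularity. For each step, we determine how large the set of right-hand sides at which it is strict can be. The mappings act from a complete separable metric space to a separable Banach space and are only assumed to have closed graph. The whole hierarchy collapses outside a meagre set, and this is optimal for every step but the first. For the first step, from metric regularity to the strict outer slope, the exceptional set is always $\sigma$-porous if and only if the range space has the uniform Mazur intersection property. For the Euclidean norm, these sets are, up to inclusion, exactly the countable unions of Lipschitz hypersurfaces. For the maximum norm in the plane, they can have full measure.

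\medskip\noindent
\textbf{Keywords:} slope; metric regularity; metric subregularity; error bounds; porosity; Mazur intersection property

\noindent
\textbf{AMS Subject Classification:} 49J52; 49J53; 46B20; 28A05; 54E52
\end{abstract}

\section{Introduction}

This paper asks for how many right-hand sides $\by$ the criteria for metric subregularity of an inclusion $\by\in F(x)$, as classified by Kruger \cite{Kru15}, differ from one another and from metric regularity. A second aim is to find out how the answer depends on the norm in which the residual is measured. For the criteria and their extensions, see Ioffe \cite{Iof00,Iof16}, Az\'e and Corvellec \cite{AzeCor04}, Fabian et al.\ \cite{FHKO10}, Gfrerer \cite{Gfr11}, Kruger \cite{Kru15,Kru15b}, and Cuong and Kruger \cite{CuoKru22}.

Throughout, $X$ is a complete separable metric space, $Y\ne\{0\}$ is a separable real Banach space, and $F:X\rightrightarrows Y$ has closed graph. The mapping is \emph{metrically regular} at $(\bx,\by)\in\gph F$ with constant $\tau>0$ if
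\begin{equation}\label{MR}
\tau d(x,F\iv(z))\le d(z,F(x))
\end{equation}
for all $(x,z)$ near $(\bx,\by)$. It is \emph{metrically subregular} if this holds for $z=\by$ and all $x$ near $\bx$. The suprema of such $\tau$ are denoted by $r[F](\bx,\by)$ and $\sr[F](\bx,\by)$, respectively, and equal $0$ if there is no such $\tau$.

Three local slopes from \cite{Kru15}, recalled in Section~\ref{S2}, lie between these constants. At every point of the graph,
\begin{equation}\label{chain}
r[F]\;\le\;\sof\;\le\;\sF\;\le\;\sFp\;\le\;\sr[F].
\end{equation}
For $i=1,\dots,4$, let $E_i(F)$ be the set of those $\by$ for which the $i$th inequality is strict at $(\bx,\by)$ for \emph{at least one} $\bx\in F\iv(\by)$. The smaller set $E_i^0(F)$ is obtained by requiring in addition that the left side of that inequality vanish. Thus $E_i(F)$ records where two estimates differ, and $E_i^0(F)$ records where one condition holds and the preceding one fails.

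Examples such as \cite[Examples~7 and 8]{FHKO10} show that local criteria can fail to be necessary at a particular right-hand side. On the other hand, slope conditions become necessary when estimates are required uniformly for all nearby right-hand sides or levels \cite{Iof00,AzeCor04}. For typical right-hand sides, the closest result we know is Ioffe's Sard theorem \cite{Iof07}: a \emph{tame} mapping between Euclidean spaces is metrically regular over every point outside a $\sigma$-porous set. Without tameness, that conclusion fails even for $C^1$ functions \cite{Whi35}. We show that the sets $E_i(F)$ are small without any such assumption:
\begin{itemize}
\item All four sets are meagre. Each of $E_2^0(F)$, $E_3^0(F)$ and $E_4^0(F)$ can contain any prescribed meagre set (Theorems~\ref{T1} and \ref{T2}).
\item The set $E_1(F)$ is $\sigma$-porous for all $F$ if and only if $Y$ has the uniform Mazur intersection property (Theorem~\ref{T3}).
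\item In finite dimensions there is a dichotomy. If every compact convex set is an intersection of balls, then $E_1(F)$ is covered by countably many Lipschitz hypersurfaces. Otherwise $E_1^0(F)$ can have full measure (Theorem~\ref{T3}).
\item In Euclidean, Hilbert and $L^p$ spaces ($1<p<\infty$), the subsets of the sets $E_1(F)$ are characterized exactly (Theorems~\ref{T3} and \ref{T4}).
\end{itemize}
So, with the Euclidean norm, the criterion $\sof>0$ detects nothing beyond metric regularity at almost every right-hand side. With the sum or maximum norm in the plane, it can detect more at almost every right-hand side. To our knowledge, the size of these sets has not been studied before.

We write $B_\de(x)$ for the closed ball, $\B,\B^*$ for the closed unit balls of $Y,Y^*$, and $\Sp,\Sp^*$ for the unit spheres. Products carry the maximum norm, $[t]_+:=\max\{t,0\}$, and $\inf\emptyset=\infty$. For $v\ne0$, the \emph{duality mapping}
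\[
J(v):=\{v^*\in\Sp^*\mid\langle v^*,v\rangle=\|v\|\}
\]
is the subdifferential of the norm. It is monotone and constant on rays, and its values are convex and weak$^*$ compact. The derivative of the norm at $v$ in a direction $u$ equals $\max_{v^*\in J(v)}\langle v^*,u\rangle$.

We use two classical results; see \cite{Eke74} and \cite[Chapter~II]{DGZ93}, respectively.

\begin{lemma}[Ekeland variational principle]\label{EVP}
Let $M$ be a complete metric space, $\varphi:M\to\R_+$ continuous, $\ga>0$ and $a\in M$. There is a $b\in M$ such that $\varphi(b)+\ga d(b,a)\le\varphi(a)$ and $\varphi(b)\le\varphi(c)+\ga d(c,b)$ for all $c\in M$.
\end{lemma}

\begin{lemma}[Smooth renorming]\label{ren}
If $Y^*$ is separable and $\la>1$, then $Y$ has a norm $|\cdot|$ which is Fr\'echet differentiable away from $0$ and satisfies $\|\cdot\|\le|\cdot|\le\la\|\cdot\|$.
\end{lemma}

Section~\ref{S2} defines the slopes and relates them to the regularity constants. Section~\ref{S3} collects the geometric tools. The category results are proved in Section~\ref{S4}. Section~\ref{S5} treats $E_1(F)$ and ends with the resulting classification of the criteria.

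\section{Regularity Constants and Slopes}\label{S2}

For $\rho>0$, put $d_\rho((u,v),(x,y)):=\max\{d(u,x),\rho\|v-y\|\}$. Since the right-hand side $z$ will vary, we include it in the notation for the \emph{$\rho$-slope} at $(x,y)\in\gph F$:
\[
\slr(x,y;z):=\limsup_{\substack{(u,v)\to(x,y),\ (u,v)\ne(x,y)\\(u,v)\in\gph F}}
\frac{[\|y-z\|-\|v-z\|]_+}{d_\rho((u,v),(x,y))}.
\]
It equals $0$ at isolated points of the graph. Given $(\bx,\by)\in\gph F$, let
\[
G_\rho:=\{(x,y)\in\gph F\mid d(x,\bx)<\rho,\ 0<\|y-\by\|<\rho\}.
\]
The slopes in \eqref{chain} are
\begin{align*}
\sof(\bx,\by)&:=\lim_{\rho\downarrow0}\ \inf_{(x,y)\in G_\rho}\slr(x,y;\by),\\
\sF(\bx,\by)&:=\lim_{\rho\downarrow0}\ \inf_{(x,y)\in G_\rho,\ x\notin F\iv(\by)}\slr(x,y;\by),\\
\sFp(\bx,\by)&:=\lim_{\rho\downarrow0}\ \inf_{(x,y)\in G_\rho,\ x\notin F\iv(\by)}
\max\Big\{\slr(x,y;\by),\frac{\|y-\by\|}{d(x,\bx)}\Big\}.
\end{align*}
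The infima do not decrease as $\rho\downarrow0$. The first constant is the \emph{strict outer slope} \cite[Section~3]{Kru15} of the function $f$ equal to $\|y-\by\|$ on $\gph F$ and to $+\infty$ elsewhere. The second is the \emph{strict slope} of $F$. The third is the constant in \cite[Corollary~5.8(e)]{Kru15}. The nonlocal uniform strict slope equals $\sr[F]$ by \cite[Theorem~5.6]{Kru15}, so it needs no separate place in \eqref{chain}.

\begin{lemma}\label{L1}
Let $\ga,\rho>0$, $z\in Y$, and let $|\cdot|$ be an equivalent norm on $Y$. Suppose $(x_0,y_0)\in\gph F$ and $|y_0-z|<\ga d(x_0,F\iv(z))$. Then there is an $(x,y)\in\gph F$ such that
\begin{gather}
|y-z|+\ga d(x,x_0)\le|y_0-z|,\qquad 0<|y-z|<\ga d(x,F\iv(z)),\label{near}\\
|y-z|-|v-z|\le\ga d_\rho((u,v),(x,y))\quad\text{for all }(u,v)\in\gph F.\label{eke}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{EVP} to $(u,v)\mapsto|v-z|$ on $(\gph F,d_\rho)$. This gives \eqref{eke} and the first inequality in \eqref{near}. Hence
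\[
|y-z|<\ga d(x_0,F\iv(z))-\ga d(x,x_0)\le\ga d(x,F\iv(z)).
\]
In particular $z\notin F(x)$, so $y\ne z$.
\end{proof}

\begin{proposition}\label{P1}
\begin{enumerate}
\item Inequalities \eqref{chain} hold at every point of $\gph F$.
\item If $F$ has convex values, then $\sof=\sF$.
\item If $X$ is a Banach space and $F=g+H$, where $g:X\to Y$ is $C^1$ and $H$ has convex graph, then $\sof=\sr[F]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $0<\tau<r[F](\bx,\by)$, let $\rho\le1/\tau$ be small, and take $(x,y)\in G_\rho$. For $t\in(0,1)$ and $v_t:=y+t(\by-y)$, there is a $u_t\in F\iv(v_t)$ with $\tau d(u_t,x)\le\|v_t-y\|$. These points give $\slr(x,y;\by)\ge\tau$, which proves the first inequality. The next two are obvious.

If $\sr[F](\bx,\by)<\ga$, there are points $(x_0,y_0)\in\gph F$ arbitrarily close to $(\bx,\by)$ with $\|y_0-\by\|<\ga d(x_0,F\iv(\by))$. For each $\rho$, Lemma~\ref{L1} then gives $(x,y)\in G_\rho$ with $x\notin F\iv(\by)$, $\|y-\by\|<\ga d(x,\bx)$ and $\slr(x,y;\by)\le\ga$. Thus $\sFp(\bx,\by)\le\ga$.

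(ii) If $y\ne\by$ both belong to $F(x)$, then moving along $[y,\by]$ with $x$ fixed gives $\slr(x,y;\by)\ge1/\rho$. Such points do not affect the limit.

(iii) Let $0<2\eta<\tau<\sr[F](\bx,\by)$, let $\rho\le1/(2\tau)$ be small, and take $(x,y)\in G_\rho$. Choose $u\in F\iv(\by)$ with $\tau\|u-x\|\le\|y-\by\|$. For $t\in(0,1)$, put $x_t:=x+t(u-x)$ and
\[
y_t:=g(x_t)+(1-t)(y-g(x))+t(\by-g(u))\in F(x_t).
\]
Since $g-g'(\bx)$ is $\eta$-Lipschitz near $\bx$,
\[
\|y_t-y-t(\by-y)\|\le2\eta t\|u-x\|\le(2\eta/\tau)t\|y-\by\|.
\]
Consequently $d_\rho((x_t,y_t),(x,y))\le t\|y-\by\|/\tau$ and $\slr(x,y;\by)\ge\tau-2\eta$. Let $\eta\downarrow0$ and $\tau\uparrow\sr[F](\bx,\by)$, and use (i).
\end{proof}

These relations are essentially known; see \cite{Iof00,Kru15} and, for convex-composite mappings, \cite{ZheNg10}. The next statement describes points near which regularity fails. Its first part is a form of Ioffe's criterion \cite{Iof00}. Its second part bounds the slopes at one point for all right-hand sides at once.

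\begin{proposition}\label{P2}
Let $r[F](\bx,\by)<\ga$ and $\rho>0$.
\begin{enumerate}
\item Let $|\cdot|$ be a norm with $\|\cdot\|\le|\cdot|\le\la\|\cdot\|$, where $\la r[F](\bx,\by)<\ga$. There are triples $(x,y,z)$ arbitrarily close to $(\bx,\by,\by)$ such that $y\in F(x)$, $y\ne z$ and \eqref{eke} holds.
\item If $Y^*$ is separable, there are points $(x,y)\in\gph F$ arbitrarily close to $(\bx,\by)$ such that, for some $y^*\in\Sp^*$,
\begin{equation}\label{key}
\slr(x,y;z)\le\ga+\rho\iv d(y^*,J(y-z))\quad\text{for all }z\ne y.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) There are $(x_k,z_k)\to(\bx,\by)$ and $y_k\in F(x_k)$ with
\[
\la\|y_k-z_k\|<\ga d(x_k,F\iv(z_k)).
\]
We may assume $y_k\to\by$. Indeed, this holds along any subsequence on which the right side tends to $0$. If there is no such subsequence, then $\liminf_k d(\bx,F\iv(z_k))>0$, and $(x_k,y_k)$ can be replaced by $(\bx,\by)$ for large $k$. Now apply Lemma~\ref{L1} to $(x_k,y_k)$ and $z_k$.

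(ii) Choose $\la>1$ with $\la r[F](\bx,\by)<\ga$, and apply (i) with the norm from Lemma~\ref{ren} to get a triple $(x,y,z_0)$. Let $v^*$ be the derivative of $|\cdot|$ at $y-z_0$. Then $\|v^*\|\ge|y-z_0|/\|y-z_0\|\ge1$. By \eqref{eke}, the functional $y^*:=v^*/\|v^*\|$ satisfies
\[
\langle y^*,y-v\rangle\le\ga d_\rho((u,v),(x,y))+o(\|v-y\|)\quad\text{for }(u,v)\in\gph F.
\]
For any $z\ne y$ and $j\in J(y-z)$,
\[
\|y-z\|-\|v-z\|\le\langle j,y-v\rangle\le\langle y^*,y-v\rangle+\|j-y^*\|\,\|v-y\|.
\]
As $\|v-y\|\le\rho\iv d_\rho((u,v),(x,y))$, estimate \eqref{key} follows.
\end{proof}

\section{Small Sets and the Duality Mapping}\label{S3}

\subsection{Porous and cone porous sets}

A set $E\subset Y$ is \emph{porous} if, for some $\al\in(0,1)$, every ball of radius $t<\al$ contains a ball of radius $\al t$ disjoint from $E$. For $e\in\Sp$ and $\al\in(0,1)$, consider the truncated open cone
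\[
C(e,\al):=\{tv\mid 0<t<\al,\ \|v-e\|<\al\}.
\]
We call $E$ \emph{cone porous} if there is an $\al\in(0,1)$ such that every point of $E$ is a limit of points $y$ satisfying
\begin{equation}\label{cp}
E\cap(y-C(e,\al))=\emptyset\quad\text{for some }e=e(y)\in\Sp.
\end{equation}
This is a variant of a notion of Zaj\'\i\v cek \cite{Zaj91}, whose cones are defined by functionals. The prefix $\sigma$ denotes countable unions. A \emph{Lipschitz hypersurface} is a set $\{h+\varphi(h)e\mid h\in H\}$, where $H$ is a closed hyperplane through $0$, $e\in\Sp\setminus H$, and $\varphi:H\to\R$ is Lipschitz.

\begin{proposition}\label{P3}
\begin{enumerate}
\item Every cone porous set is porous.
\item If $\dim Y<\infty$, then a set is $\sigma$-cone porous if and only if it is covered by countably many Lipschitz hypersurfaces.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $E$ be cone porous with constant $\al$.

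(i) Consider $B_t(a)$ with $t<\al$. If $B_{t/2}(a)$ misses $E$, there is nothing to prove. Otherwise \eqref{cp} holds for some $y\in B_{3t/4}(a)$. Then $B_{\al t/9}(y-te/8)$ lies in $B_t(a)$ and misses $E$.

(ii) Since $\Sp$ is compact and the cones are defined by strict inequalities, we can pass to the limit in \eqref{cp}. So \eqref{cp} holds at every $y\in E$. Using a finite net in $\Sp$, split $E$ into countably many sets $P$ of diameter less than $\al/4$, each having a single $e\in\Sp$ with $(P-P)\cap C(e,\al/2)=\emptyset$.

Let $H$ be the kernel of a functional in $J(e)$. If $h+te\in P-P$ with $h\in H$ and $t>0$, then $t<\al/4$, and hence $\|h\|\ge\al t/2$. Thus $P$ is the graph of a Lipschitz function on a subset of $H$. Such a function has a Lipschitz extension to $H$. Conversely, a subset of a Lipschitz hypersurface satisfies \eqref{cp} at all of its points, with the defining vector $e$ and a small $\al$.
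\end{proof}

The argument for (ii) is the classical one from the theory of contingents \cite[Chapter~IX]{Sak37}.

\subsection{Mazur intersection properties}

The space $Y$ has the \emph{Mazur intersection property} (MIP) if every bounded closed convex set is an intersection of closed balls. In finite dimensions, this holds if and only if the extreme points of $\B^*$ are dense in $\Sp^*$ (Phelps \cite{Phe60}).

The \emph{uniform} Mazur intersection property (UMIP), in which the radii of the separating balls are controlled uniformly, was introduced by Whitfield and Zizler \cite{WhiZiz87}. We use only the following equivalent condition; see \cite{WhiZiz87} and \cite[Theorem~2.11]{BGG21}.
\begin{itemize}
\item[(U)] For every $\eps>0$ there is an $\al\in(0,1)$ such that each $y^*\in\Sp^*$ admits an $e\in\Sp$ with
\[
J(v)\subset y^*+\eps\B^*\quad\text{whenever }\|v-e\|<\al.
\]
\end{itemize}
In the cited form $v$ is a unit vector, which makes no difference because $J$ is constant on rays. Uniformly smooth spaces satisfy (U). Condition (U) implies that $Y^*$ is separable: if $(v_n)$ is dense in $\Sp$ and $v_n^*\in J(v_n)$, then $(v_n^*)$ is dense in $\Sp^*$.

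Estimate \eqref{key} leads to the cones
\[
K(y^*,\eps):=\{v\ne0\mid d(y^*,J(v))\le\eps\}.
\]
Under (U), they have an aperture bounded below uniformly in $y^*$. Otherwise some of them are thin, in the following sense.

\begin{proposition}\label{P4}
\begin{enumerate}
\item If {\rm(U)} fails, then there is an $\eps\in(0,1)$ with the following property. For all $t\in(0,1]$ and $N\ge1$, there is a $y^*\in\Sp^*$ such that every ball $B_t(a)$ with $\|a\|\le N$ contains a ball of radius $\eps t/4$ disjoint from $K(y^*,\eps)$.
\item If $\dim Y<\infty$, then {\rm(U)} is equivalent to MIP. If they fail, then $K(y^*,\eps)\cup\{0\}$ is a closed Lebesgue null set for some $y^*\in\Sp^*$ and $\eps\in(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose (U) fails for the number $4\eps$; necessarily $\eps<1$. Take a $y^*$ that violates it for $\al:=t/(4N+4)$. Given $a$, choose a nonzero $a'\in B_{t/4}(a)$. Using $e:=a'/\|a'\|$ and rescaling, we find a nonzero $v\in B_{t/4}(a')$ and a $j\in J(v)$ with $\|j-y^*\|>4\eps$. Choose $u\in\Sp$ with $\langle j-y^*,u\rangle>4\eps$.

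Let $\|u'-u\|\le\eps$, $v':=v+tu'/4\ne0$ and $j'\in J(v')$. By the monotonicity of $J$,
\[
\langle j'-y^*,u'\rangle\ge\langle j-y^*,u'\rangle>2\eps.
\]
Hence $d(y^*,J(v'))\ge2\eps/(1+\eps)>\eps$. The ball $B_{\eps t/4}(v+tu/4)$ therefore misses $K(y^*,\eps)$, and it lies in $B_t(a)$.

(ii) Let $\Sigma$ be the set of gradients of the norm at its points of differentiability. It is the set of exposed points of $\B^*$. By Straszewicz's theorem \cite[Theorem~18.6]{Roc70} and Phelps's theorem, MIP means that $\Sigma$ is dense in $\Sp^*$. The norm is differentiable almost everywhere, so (U) implies this density. Conversely, suppose $\Sigma$ is dense. Choose in $\Sigma$ a finite $\eps/2$-net of $\Sp^*$. The upper semicontinuity of $J$ at the finitely many corresponding points of $\Sp$ gives (U).

If $\Sigma$ is not dense, take $y^*\in\Sp^*$ and $\eps\in(0,1)$ with $d(y^*,\Sigma)>\eps$. Then $K(y^*,\eps)$ contains no point of differentiability, so it is null. Its union with $\{0\}$ is closed, by the compactness of $\Sp^*$ and the definition of $J$.
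\end{proof}

\section{Exceptional Sets for Metric Subregularity}\label{S4}

\subsection{Generic equality of the constants}

Fix a countable base $\mathcal U$ of open subsets of $X$.

\begin{theorem}\label{T1}
For all $\by$ outside a meagre subset of $Y$ and all $\bx\in F\iv(\by)$, the five constants in \eqref{chain} coincide.
\end{theorem}

\begin{proof}
For $U\in\mathcal U$ and rational $\tau>0$, let $A=A(U,\tau)$ be the set of all $z$ such that \eqref{MR} holds for every $x\in U$. We claim that
\begin{equation}\label{dens}
r[F](\bx,\by)\ge\tau\quad\text{if }\bx\in U\text{ and }\by\in F(\bx)\cap\Int\cl A.
\end{equation}
Suppose instead that $r[F](\bx,\by)<\ga<\tau$. Apply Proposition~\ref{P2}(i) with the original norm and $\rho:=1/\tau$. We get $x\in U$, $y\in F(x)$ and $z\in\cl A$ such that $z\ne y$ and \eqref{eke} holds. Take $z_k\in A$ with $z_k\to z$. By \eqref{MR}, there are $u_k\in F\iv(z_k)$ with $\tau d(u_k,x)\le\|z_k-y\|+1/k$. Substituting $(u_k,z_k)$ into \eqref{eke} and passing to the limit gives $\|y-z\|\le(\ga/\tau)\|y-z\|$. This contradiction proves \eqref{dens}.

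Now let $r[F](\bx,\by)<\sr[F](\bx,\by)$, and take a rational $\tau$ strictly between them. Then $\by\in A(U,\tau)$ for some $U\in\mathcal U$ containing $\bx$. By \eqref{dens}, $\by$ lies on the boundary of the closed set $\cl A(U,\tau)$. These boundaries are nowhere dense, and there are countably many of them.
\end{proof}

Claim \eqref{dens} is a version of the density theorem of regularity theory; see \cite{DMO80} and \cite[Section~3.2]{Iof16}.

\begin{remark}
Let $g:X\to\R\cup\{+\infty\}$ be lower semicontinuous and $F(x):=[g(x),\infty)$. If $c<g(x)<\infty$, then $\slr(x,y;c)$ equals $1/\rho$ for $y>g(x)$ and $\min\{|\nabla g|(x),1/\rho\}$ for $y=g(x)$, where $|\nabla g|$ is the usual local slope. Hence, for all levels $c$ outside a meagre set, the error bound modulus of $g-c$ equals its strict outer slope at every point where $g=c$. Compare \cite[Remarks~1 and 4]{Kru15}.
\end{remark}

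\subsection{Sharpness}

Our single-valued examples are perturbations of the projection $Y\times\R\to Y$, concentrated in disjoint layers that accumulate at $Y\times\{0\}$.

\begin{lemma}\label{L2}
Let $0<w_{k+1}\le w_k/2$ for all $k\ge1$. Let $h_k:Y\times\R\to Y$ be $L$-Lipschitz and vanish outside a closed set $D_k\subset Y\times[3w_k/4,5w_k/4]$. Then
\[
F(p,w):=p+\sum_k h_k(p,w)
\]
is $(2L+1)$-Lipschitz. Moreover, $\slr(x,F(x);\by)\ge1$ whenever $x\notin\bigcup_kD_k$, $F(x)\ne\by$ and $\rho\le1$.
\end{lemma}

\begin{proof}
The layers are disjoint, so at most two terms of the sum contribute to $F(x)-F(x')$. If $x=(p,w)\notin\bigcup_kD_k$, then $F(\cdot,w)$ is the identity near $p$, and it suffices to move $p$ towards $\by$.
\end{proof}

Note that $F(\by,0)=\by$, and that small neighbourhoods of $(\by,0)$ meet $D_k$ only for large $k$.

\begin{theorem}\label{T2}
Let $E\subset Y$ be meagre. Then
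\begin{enumerate}
\item $E\subset E_2^0(F)$ for some $F:\R\rightrightarrows Y$ with closed graph;
\item $E\subset E_3^0(F)$ for some Lipschitz $F:Y\times\R\to Y$;
\item $E\subset E_4^0(F)$ for some Lipschitz $F:Y\times\R^2\to Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Cover $E$ by an increasing sequence of nonempty closed nowhere dense sets $A_k$. Choose $z_k\notin A_k$ so that every point of $Y$ is a cluster point of $(z_k)$. Below, $\by$ is an arbitrary point of $E$, so $\by\in A_k$ for large $k$.

(i) Put $F(0):=Y$, $F(1/k):=A_k\cup\{z_k\}$, and $F(x):=\emptyset$ otherwise. The graph is closed, and the points $(1/k,z_k)$ are isolated in it. Hence $\sof(0,\by)=0$. Every point of the domain near $0$ belongs to $F\iv(\by)$, so $\sF(0,\by)=\infty$.

(ii) Choose $w_k>0$ with $w_{k+1}\le w_k/2$ and $kw_k\le d(z_k,A_k)$. Put $x_k:=(z_k,w_k)$, $D_k:=B_{w_k/4}(x_k)$ and, for $x=(p,w)$,
\[
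h_k(x):=\min\big\{1,\,[2-8\|x-x_k\|/w_k]_+\big\}\,(z_k-p).
\]
These mappings are $3$-Lipschitz. Let $F$ be given by Lemma~\ref{L2}, and put $\bx:=(\by,0)$. Near $x_k$, the mapping $F$ is constant with value $z_k$. Therefore $\sF(\bx,\by)=0$.

For large $k$, we have $\|z_k-\by\|\ge kw_k$. Hence every $x\in D_k$ satisfies
\[
\frac{\|F(x)-\by\|}{\|x-\bx\|}\ge\frac{\|z_k-\by\|-w_k/4}{\|z_k-\by\|+w_k/4}\ge\frac{4k-1}{4k+1}.
\]
Together with Lemma~\ref{L2}, this gives $\sFp(\bx,\by)\ge1$.

(iii) With $F$ from (ii), put $\tilde F(x,s):=F(x)$ for $s\in\R$. Then $\sr[\tilde F]((\bx,0),\by)=\sr[F](\bx,\by)\ge1$. For each $\rho>0$, consider the points $(x_k,\rho/2)$ along a subsequence with $z_k\to\by$. The $\rho$-slope of $\tilde F$ vanishes at these points, and $\|z_k-\by\|/\|(x_k,\rho/2)-(\bx,0)\|\to0$. Thus $\overline{|\nabla\tilde F|}{}^{+}((\bx,0),\by)=0$.
\end{proof}

In $\R^m$ a meagre set can have full measure. So none of the last three inequalities in \eqref{chain} need be an equality at almost every right-hand side.

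\section{Exceptional Sets for the Strict Outer Slope}\label{S5}

\subsection{Mappings with prescribed singularities}

By \eqref{key}, a point $(x,y)$ with its functional $y^*$ obstructs the slope criterion for the right-hand sides in $y-K(y^*,\eps)$. The next lemma shows that such points can be placed at will without creating substantially larger obstructions.

\begin{lemma}\label{L3}
Let $\eps\in(0,1)$, and let $z_k\in Y$, $y_k^*\in\Sp^*$ and $\de_k>0$ for $k\ge1$. There is a $13$-Lipschitz mapping $F:Y\times\R\to Y$, with $F(p,w)=p$ for $w\notin(0,1)$, such that the following hold for every $\by\in Y$ and $\bx:=(\by,0)$.
\begin{enumerate}
\item If $\by$ is a cluster point of $(z_k)$, then $r[F](\bx,\by)=0$.
\item If, for some $\eta>0$ and all large $k$,
\begin{equation}\label{shadow}
\by\notin B_{\de_k}(z_k)-\big(K(y_k^*,\eps)\cap\eta\B\big),
\end{equation}
then $\sof(\bx,\by)\ge\eps/4$.
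\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_k:=2^{-k}$ and $\theta:=\eps/8$. Decreasing $\de_k$ preserves \eqref{shadow}, so we may assume $\de_k\le w_k/4$. Choose $a_k\in Y$ with $\langle y_k^*,a_k\rangle=1$ and $\|a_k\|\le2$. Define
\begin{gather*}
g_k(p,w):=\theta\de_k/3-[\langle y_k^*,z_k-p\rangle]_+-|w-w_k|-\theta\|p-z_k\|,\\
D_k:=\{x\mid g_k(x)\ge0\},\qquad h_k(x):=-[g_k(x)]_+\,a_k.
\end{gather*}
Lemma~\ref{L2} applies with $L=6$ and defines $F$. On $D_k$, we have $\|p-z_k\|\le\de_k/3$ and $g_k\le\de_k/3$. Hence
\begin{equation}\label{im}
F(D_k)\subset B_{\de_k}(z_k).
\end{equation}

(i) Near $x_k:=(z_k,w_k)$,
\[
\langle y_k^*,F(p,w)-F(x_k)\rangle=[\langle y_k^*,p-z_k\rangle]_++|w-w_k|+\theta\|p-z_k\|\ge0.
\]
So a fixed neighbourhood of $x_k$ contains no preimage of any point $F(x_k)-ta_k$ with $t>0$. Along a subsequence, $(x_k,F(x_k))\to(\bx,\by)$. This rules out metric regularity at $(\bx,\by)$.

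(ii) Take $\rho\le\min\{\eta,1/2\}$ so small that $B_\rho(\bx)$ meets $D_k$ only for indices $k$ satisfying \eqref{shadow}. Let $(x,y)\in G_\rho$, where $x=(p,w)$. By Lemma~\ref{L2}, we need only consider $x\in D_k$. Put $v:=y-\by$. By \eqref{im} and \eqref{shadow}, $d(y_k^*,J(v))>\eps$.

For $j\in J(v)$ and $\mu\ge0$, we have $|1-\mu|\le\|j-\mu y_k^*\|$, and therefore
\[
\eps<\|j-y_k^*\|\le2\|j-\mu y_k^*\|.
\]
Thus the convex weak$^*$ compact set $J(v)+(\eps/2)\B^*$ misses the ray $\R_+y_k^*$. Separating them, we find a $u\in\Sp$ with
\[
\langle y_k^*,u\rangle\ge0,\qquad\max_{j\in J(v)}\langle j,u\rangle<-\eps/2.
\]
In particular, $\|v+tu\|\le\|v\|-\eps t/2$ for small $t>0$.

When $p$ is replaced by $p+tu$, the term $[\langle y_k^*,z_k-p\rangle]_+$ decreases by some amount in $[0,t]$. Move $w$ away from $w_k$ by exactly this amount, and call the resulting point $x_t$. Then $\|x_t-x\|=t$ and $|g_k(x_t)-g_k(x)|\le\theta t$. For small $t$, the point $x_t$ lies in no other layer, so
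\[
\|F(x_t)-y-tu\|\le2\theta t=\eps t/4.
\]
It follows that $\|F(x_t)-\by\|\le\|v\|-\eps t/4$ and $d_\rho((x_t,F(x_t)),(x,y))=t$. Hence $\slr(x,y;\by)\ge\eps/4$.
\end{proof}

\subsection{Characterization of the range spaces}

We can now prove the main result. A set has \emph{full measure} if its complement is Lebesgue null.

\begin{theorem}\label{T3}
The following conditions are equivalent:
\begin{enumerate}[label={\rm(\alph*)}]
\item $Y$ has the uniform Mazur intersection property;
\item $E_1(F)$ is $\sigma$-cone porous for all $X$ and $F$;
\item $E_1^0(F)$ is $\sigma$-porous for every Lipschitz $F:Y\times\R\to Y$.
\end{enumerate}
If $\dim Y<\infty$, they are also equivalent to each of the following:
\begin{enumerate}[label={\rm(\alph*)},start=4]
\item $Y$ has the Mazur intersection property;
\item $E_1(F)$ is covered by countably many Lipschitz hypersurfaces for all $X$ and $F$;
\item there is no Lipschitz $F:Y\times\R\to Y$ for which $E_1^0(F)$ has full measure.
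\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b). Fix $U\in\mathcal U$ and positive rationals $\rho$ and $\ga<\tau$. Let $E$ be the set of all $z\in Y$ such that
\begin{gather}
r[F](\bx,z)<\ga\quad\text{for some }\bx\in U\cap F\iv(z),\label{Ea}\\
\slr(x,y;z)>\tau\quad\text{whenever }x\in U,\ y\in F(x),\ 0<\|y-z\|<\rho.\label{Eb}
\end{gather}
These countably many sets cover $E_1(F)$, so it suffices to show that $E$ is cone porous. Take $\al$ from (U) for $\eps:=\rho(\tau-\ga)$, decreased if necessary so that $\al\le\rho/2$.

Let $\by\in E$. Since $Y^*$ is separable, \eqref{Ea} and Proposition~\ref{P2}(ii) give $x\in U$, $y\in F(x)$ and $y^*\in\Sp^*$ satisfying \eqref{key}, with $y$ arbitrarily close to $\by$. Let $e$ correspond to $y^*$ in (U). If $z\in y-C(e,\al)$, then $0<\|y-z\|<2\al\le\rho$ and $J(y-z)\subset y^*+\eps\B^*$. By \eqref{key},
\[
\slr(x,y;z)\le\ga+\eps/\rho=\tau.
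\]
So $z$ violates \eqref{Eb}, which proves \eqref{cp}.

(b) $\Rightarrow$ (c) follows from Proposition~\ref{P3}(i).

(c) $\Rightarrow$ (a). Suppose (U) fails, and take $\eps$ from Proposition~\ref{P4}(i). Let $(z_k)$ be dense in $Y$, and put $t_k:=2^{-k^2}$ and $\de_k:=\eps t_k/8$. Let $y_k^*$ be given by that proposition for $t=t_k$ and $N=\|z_k\|+k$. Let $F$ be given by Lemma~\ref{L3}, and put
\[
W_k:=B_{\de_k}(z_k)-K(y_k^*,\eps).
\]
By that lemma, $E_1^0(F)$ contains every point that lies in only finitely many $W_k$.

If $\|a\|\le k$, then $B_{t_k}(z_k-a)$ contains a ball $B_{2\de_k}(b)$ disjoint from $K(y_k^*,\eps)$. Consequently
\begin{equation}\label{hole}
B_{\de_k}(z_k-b)\subset B_{t_k}(a)\setminus W_k.
\end{equation}
Let $P_1,P_2,\dots$ be porous sets with constants $\al_1,\al_2,\dots$. Since $t_{k+1}/\de_k\to0$, there are positive integers $k_0<k_1<\cdots$ such that
\[
t_{k+1}\le\de_k\quad(k\ge k_0),\qquad
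\de_{k_n}<\al_n,\quad t_{k_n+1}\le\al_n\de_{k_n}\quad(n\ge1).
\]
Starting from $Q_{k_0}:=B_{t_{k_0}}(0)$, we construct nested closed balls $Q_k$ of radii $t_k$. By \eqref{hole}, $Q_k\setminus W_k$ contains a ball of radius $\de_k$, and we choose $Q_{k+1}$ inside that ball. If $k=k_n$ with $n\ge1$, porosity allows us to choose $Q_{k+1}$ disjoint from $P_n$ as well. The common point of the balls belongs to $E_1^0(F)\setminus\bigcup_nP_n$. Hence $E_1^0(F)$ is not $\sigma$-porous.

Now let $\dim Y<\infty$. Proposition~\ref{P4}(ii) gives (a) $\Leftrightarrow$ (d), and Proposition~\ref{P3}(ii) gives (b) $\Leftrightarrow$ (e). Lipschitz hypersurfaces are null, so (e) $\Rightarrow$ (f).

(f) $\Rightarrow$ (d). Suppose MIP fails, and take $y^*$ and $\eps$ from Proposition~\ref{P4}(ii). The set $Z:=(K(y^*,\eps)\cup\{0\})\cap\B$ is compact and null. Let $(z_k)$ be dense in $Y$, and choose $\de_k>0$ so small that $B_{\de_k}(z_k)-Z$ has measure less than $2^{-k}$. By the Borel--Cantelli lemma, almost every $\by$ satisfies \eqref{shadow} for all large $k$, with $y_k^*:=y^*$ and $\eta:=1$. For the mapping from Lemma~\ref{L3}, the set $E_1^0(F)$ therefore has full measure.
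\end{proof}

The class of sets in (b) and (e) cannot be reduced in general.

\begin{theorem}\label{T4}
Suppose $Y$ is uniformly convex. Then every $\sigma$-cone porous subset of $Y$ is contained in $E_1^0(F)$ for some Lipschitz $F:Y\times\R\to Y$.
\end{theorem}

\begin{proof}
First let $E\ne\emptyset$ be cone porous with constant $\al$. By separability, there are $y_k\in Y$ and $e_k\in\Sp$ such that $E\cap(y_k-C(e_k,\al))=\emptyset$ and every point of $E$ is a cluster point of $(y_k)$. Choose $y_k^*\in J(e_k)$. By uniform convexity, there is an $\eps\in(0,1)$ such that $u,e\in\Sp$ and $\|u+e\|\ge2-\eps$ imply $\|u-e\|<\al$. Every $v\in K(y_k^*,\eps)$ satisfies $\langle y_k^*,v\rangle\ge(1-\eps)\|v\|$, and hence
\begin{equation}\label{uc}
\big\|v-\|v\|e_k\big\|<\al\|v\|.
\end{equation}
Put $t_k:=\al/(2k)$, $z_k:=y_k-t_ke_k$ and $\de_k:=\al t_k$. Every $\by\in E$ is a cluster point of $(z_k)$.

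Suppose that some $\by\in E$ violates \eqref{shadow} for some $k$, with $\eta:=\al/3$. Then $\|\by+v-z_k\|\le\de_k$ for some $v\in K(y_k^*,\eps)$ with $\|v\|\le\al/3$. For $t:=t_k+\|v\|<\al$, estimate \eqref{uc} gives
\[
\|y_k-\by-te_k\|\le\|z_k-\by-v\|+\big\|v-\|v\|e_k\big\|<\al t.
\]
Thus $\by\in y_k-C(e_k,\al)$, a contradiction. Both parts of Lemma~\ref{L3} therefore apply at every $\by\in E$.

For a union of countably many such sets, let $F_1,F_2,\dots$ be the mappings just obtained, and put
\[
F(p,w):=p+\sum_n\big(F_n(p,w-2n)-p\big).
\]
The summands have disjoint supports and a common Lipschitz constant, so $F$ is Lipschitz. Near $Y\times\{2n\}$, it is a translate of $F_n$.
\end{proof}

Hence, if $Y$ is both uniformly smooth and uniformly convex, a set is contained in some $E_1(F)$ if and only if it is $\sigma$-cone porous.

\begin{remark}
Polyhedral norms fail MIP in dimension at least two. The proof of (f) $\Rightarrow$ (d) thus gives a Lipschitz $F:\R^3\to\R^2$ that is metrically regular at no point of the plane $\R^2\times\{0\}$. With the maximum norm in the range, the strict slope criterion establishes its subregularity at almost every point of this plane. With the Euclidean norm, the same criterion succeeds in this plane only within a countable union of Lipschitz curves.
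\end{remark}

\begin{remark}
Smoothness of the norm is not necessary for (e). Consider $\R^3$ with dual norm $\sqrt{a^2+c^2}+\sqrt{b^2+c^2}$. All points of $\Sp^*$ with $c\ne0$ are extreme, so MIP holds. But $\Sp^*$ contains segments in the plane $c=0$, so the primal norm is not smooth.
\end{remark}

\begin{remark}
Separability of $X$ cannot be dropped from Theorems~\ref{T1} and \ref{T3}. If $X$ is the set $Y$ with the discrete metric and $F$ is the identity, then $r[F]=0$ and $\sof=\infty$ everywhere on the graph.
\end{remark}

\subsection{Criteria at typical right-hand sides}

Combining Proposition~\ref{P1} with Theorems~\ref{T1} and \ref{T3} gives the following classification.

\begin{corollary}\label{C1}
Let $\ga\ge0$. For $(\bx,\by)\in\gph F$, consider the conditions
\begin{enumerate}[label={\rm(\alph*)}]
\item $r[F](\bx,\by)>\ga$;
\item $\sof(\bx,\by)>\ga$;
\item $\sF(\bx,\by)>\ga$;
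\item $\sFp(\bx,\by)>\ga$;
\item $\sr[F](\bx,\by)>\ga$.
\end{enumerate}
Then, with exceptional sets independent of $\ga$ and $\bx$:
\begin{enumerate}
\item {\rm(a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (e)} for every $\by$;
\item all five conditions are equivalent for $\by$ outside a meagre set.
\end{enumerate}
Suppose $Y$ has UMIP. Then, for $\by$ outside a $\sigma$-cone porous set:
\begin{enumerate}[start=3]
\item {\rm(a) $\Leftrightarrow$ (b)};
\item if $F$ has convex values, then {\rm(a) $\Leftrightarrow$ (c)};
\item if $X$ is a Banach space and $F$ is the sum of a $C^1$ mapping and a mapping with convex graph, then all five conditions are equivalent.
\end{enumerate}
\end{corollary}

If $X$ and $Y$ are Asplund, then $\sof$ equals the strict outer subdifferential slope of $f$ \cite[Theorem~3.3(iii)]{Kru15}. The statements about (b) then apply to that dual criterion too. The convexity assumption in (iv) cannot be omitted, by Theorem~\ref{T2}(i).

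Taking $\ga=0$ and the Euclidean norm gives a statement of Sard type. As in \cite{Iof07}, $\by$ is a \emph{critical value} if $r[F](\bx,\by)=0$ for some $\bx\in F\iv(\by)$.

\begin{corollary}\label{C2}
Let $Y$ be the Euclidean space $\R^m$. The critical values of $F$ are covered by countably many Lipschitz hypersurfaces under either of the following conditions:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\sof>0$ at every point of $\gph F$;
\item $F$ is as in Corollary~\ref{C1}{\rm(v)} and is metrically subregular at every point of $\gph F$.
\end{enumerate}
\end{corollary}

Unlike \cite[Theorem~1]{Iof07}, this requires neither tameness nor a finite-dimensional domain. The constants in (a) and (b) need not be uniform.

\begin{thebibliography}{99}
\bibitem{AzeCor04} Az\'e D, Corvellec JN. Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc. Var. 2004;10:409--425.
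\bibitem{BGG21} Bandyopadhyay P, Ganesh J, Gothwal D. On uniform Mazur intersection property. Studia Math. 2021;260:273--283. arXiv:2012.12538.
\bibitem{CuoKru22} Cuong ND, Kruger AY. Error bounds revisited. Optimization. 2022;71:1021--1053.
\bibitem{DGZ93} Deville R, Godefroy G, Zizler V. Smoothness and renormings in Banach spaces. Harlow: Longman; 1993.
\bibitem{DMO80} Dmitruk AV, Milyutin AA, Osmolovskii NP. Lyusternik's theorem and the theory of extrema. Russian Math. Surveys. 1980;35(6):11--51.
\bibitem{Eke74} Ekeland I. On the variational principle. J. Math. Anal. Appl. 1974;47:324--353.
\bibitem{FHKO10} Fabian MJ, Henrion R, Kruger AY, Outrata JV. Error bounds: necessary and sufficient conditions. Set-Valued Var. Anal. 2010;18:121--149.
\bibitem{Gfr11} Gfrerer H. First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. 2011;21:1439--1474.
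\bibitem{Iof00} Ioffe AD. Metric regularity and subdifferential calculus. Russian Math. Surveys. 2000;55:501--558.
\bibitem{Iof07} Ioffe AD. A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. 2007;335:882--901.
\bibitem{Iof16} Ioffe AD. Metric regularity. Theory and applications -- a survey. 2015. arXiv:1505.07920.
\bibitem{Kru15} Kruger AY. Error bounds and metric subregularity. Optimization. 2015;64:49--79. arXiv:1405.1130.
\bibitem{Kru15b} Kruger AY. Error bounds and H\"older metric subregularity. Set-Valued Var. Anal. 2015;23:705--736.
\bibitem{Phe60} Phelps RR. A representation theorem for bounded convex sets. Proc. Amer. Math. Soc. 1960;11:976--983.
\bibitem{Roc70} Rockafellar RT. Convex analysis. Princeton: Princeton University Press; 1970.
\bibitem{Sak37} Saks S. Theory of the integral. 2nd ed. Warsaw: Monografie Matematyczne; 1937.
\bibitem{WhiZiz87} Whitfield JHM, Zizler V. Uniform Mazur's intersection property of balls. Canad. Math. Bull. 1987;30:455--460.
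\bibitem{Whi35} Whitney H. A function not constant on a connected set of critical points. Duke Math. J. 1935;1:514--517.
\bibitem{Zaj91} Zaj\'\i\v cek L. Smallness of sets of nondifferentiability of convex functions in non-separable Banach spaces. Czechoslovak Math. J. 1991;41:288--296.
\bibitem{ZheNg10} Zheng XY, Ng KF. Metric subregularity and calmness for nonconvex generalized equations in Banach spaces. SIAM J. Optim. 2010;20:2119--2136.
\end{thebibliography}
\end{document}
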